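# Stretched-Exponential Capacity Terms in Distribution-Dependent Learning Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vapnik-Chervonenkis (VC) bound multiplies an exponential deviation term by a polynomial capacity term. Vayatis and Azencott brought the exponent for uniform deviations within a factor $1-\beta$ of the Cramér transform. We determine how far the resulting learning guarantee can be improved by arbitrary rules, which may return randomized classifiers. We fix a small accuracy and a VC class containing the empty set and the union of its members. At the optimal exponent, the logarithm of the capacity term is the offset Rademacher complexity of the convex hull, up to constant factors and $O(\log n)$. Over all input distributions, the capacity term is either polynomial or at least $\exp(\kappa n^{1/3})$, and it is $\exp(\Theta(n^{d/(2d+1)}))$ for half-spaces of $\mathbb R^d$. Thus $\beta$ cannot be removed from the learning bound. For intervals, we trace the loss to uncertainty about the input distribution: if that distribution is within Hellinger distance $\rho$ of the uniform one, the capacity term is $\exp(\Theta(\min(n\rho^2,n^{1/3})))$ up to polynomial factors.

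## 1 Introduction and motivations

Since Vapnik and Chervonenkis [18], the probability that learning fails has been bounded by a power of the sample size $n$ times a decreasing exponential. For uniform deviations, this form has survived every improvement of the exponent. Talagrand [16] combined Hoeffding's exponent with the power $V-\frac12$, where $V$ is the VC dimension. Vayatis and Azencott [20] introduced a distribution-dependent Cramér transform, with a corrective factor $1-\beta$. Vayatis [19] then reached the exact exponent for a fixed distribution, still with a polynomial capacity term.

These estimates are meant to control the risk of a selected model. We ask whether that risk obeys a bound of the same quality: **can a learning rule have both the optimal exponent and a polynomial capacity term?**

The answer is negative, already for intervals. For a fixed small accuracy, and for classes containing the empty set and the union of their members, we give matching upper and lower bounds on the capacity term. For intervals, we also measure its sensitivity to prior knowledge of the input distribution. Knowing that distribution to be uniform leaves the exponent unchanged, but lowers the capacity term from $\exp(\Theta(n^{1/3}))$ to a polynomial.

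Earlier work on excess risk does not reach this term. Kontorovich and Pinelis [10] find sharp constants in lower bounds for the expected excess risk. Mathiasen, Qian and Zhivotovskiy [12], following [7], determine the minimax high-probability excess risk up to universal constants, which leaves a constant factor in the exponent. Hendel and Feder [9] study the exponent of empirical risk minimization under a fixed distribution.

## 2 Classical bounds for model selection

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the law of $X$. Let $\Gamma$ be a countable family of Borel sets with finite VC dimension $V$. In geometric examples, the sets have rational parameters.

Write $\mu_n$ for the empirical measure and $\Lambda_p$ for the Cramér transform of the Bernoulli law with parameter $p$. Our starting point is the following result.

**Theorem 1 (Vayatis-Azencott [20]).** *Given a family $\mathcal P$ of distributions, let $p$ be the value nearest to $\frac12$ among the $\mu(C)$, $\mu\in\mathcal P$, $C\in\Gamma$. Let $\beta>0$. For small enough $\epsilon$, for $n\epsilon^2>M(\beta,p,V)$ and for all $\mu\in\mathcal P$,*

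$$\Pr\Big\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\epsilon\Big\}\le K(V)(n\epsilon^2)^V e^{-n(1-\beta)\Lambda_p(p+\epsilon)} .$$

A *randomized classifier* is a measurable function $\phi:\mathbb R^d\to[0,1]$, which predicts $1$ at $x$ with probability $\phi(x)$. Its error probability is

$$L(\phi)=\Pr\{Y=1\}-\mathbf E[Y\phi(X)] .$$

Set $L^*=\inf_{C\in\Gamma}L(\mathbf 1_C)$. A *rule* measurably associates a classifier $\hat\phi$ with $n$ independent observations, possibly using a random seed. The best possible learning bound is

$$F(n,\epsilon,\Gamma,\mathcal P)=\inf_{\text{rules}}\ \sup\ \Pr\{L(\hat\phi)>L^*+\epsilon\},$$

where the supremum is over all laws of $(X,Y)$ with $\mu\in\mathcal P$.

The excess risk of empirical risk minimization is at most twice the uniform deviation of the errors. Theorem 1 therefore yields bounds on $F$ with a polynomial capacity term, and an exponent close to $\epsilon^2/2$ in the universal case. Three questions arise:

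1. Which exponent is optimal for $F$?
2. How large must the accompanying capacity term be?
3. How does this term depend on $\mathcal P$?

The exponent turns out to be the Chernoff information [5] of a test between two hypotheses. Our main concern is with the last two questions.

## 3 Distribution-dependent results

Let $B$ be the union of the members of $\Gamma$. We assume from now on that

$$B\neq\emptyset,\qquad \emptyset\in\Gamma,\qquad B\in\Gamma . \tag{A}$$

For example, (A) holds when $\Gamma$ contains the two constant classifiers. For $0<p\le1$, define

$$\mathcal P_p=\{\mu:\ \mu(C)\le p\text{ for all }C\in\Gamma\},\qquad I_p(\epsilon)=-\log\Big(1-p+\sqrt{p^2-4\epsilon^2}\Big).$$

Here the restriction bears on the models themselves, whereas [20] applies it to their error sets. The universal case is $p=1$, where $I_1(\epsilon)=\Lambda_{1/2-\epsilon}(1/2)\ge2\epsilon^2$.

Represent $C\in\Gamma$ by the function $c=2\cdot\mathbf 1_C-\mathbf 1_B$, and let $G$ be the convex hull of these functions. By (A), $0\in G$, so that $tG\subset G$ for $0\le t\le1$. With independent uniform signs $\sigma_i$, put

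$$\Omega_n(\Gamma)=\sup_{k\le n}\ \sup_{x_1,\dots,x_k\in B}\ \mathbf E\sup_{g\in G}\sum_{i=1}^k\big(\sigma_ig(x_i)-g(x_i)^2\big).$$

Points may be repeated. This is the worst-case, unnormalized offset Rademacher complexity of $G$, a notion introduced for least squares by Liang, Rakhlin and Sridharan [11].

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Assume (A), $\mathcal P_p\ne\emptyset$ and $0<\epsilon\le\epsilon_0p$. There are $\kappa,K,n_0>0$, depending only on $p,\epsilon,V$, such that for $n\ge n_0$,*

$$n^{-K}e^{\kappa\,\Omega_n(\Gamma)}\ \le\ e^{nI_p(\epsilon)}\,F(n,\epsilon,\Gamma,\mathcal P_p)\ \le\ e^3(n+1)^2e^{1280\,\Omega_n(\Gamma)} .$$

*The upper bound holds for every $n\ge1$, for a rule returning a convex combination of indicators of members of $\Gamma$.*

For the third question, let $\mathcal H_\rho$ be the family of laws on $[0,1]$ with a density $q$ such that $\int_0^1(\sqrt q-1)^2\le\rho^2$.

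**Theorem 3.** *Let $\Gamma$ be the class of intervals of $[0,1]$, including $\emptyset$, and let $0<\epsilon\le\epsilon_0$. There are $\kappa,K,n_0>0$, depending only on $\epsilon$, such that for all $n\ge n_0$ and $\rho\in[0,1]$,*

$$n^{-K}e^{\kappa\min(n\rho^2,\,n^{1/3})}\ \le\ e^{nI_1(\epsilon)}\,F(n,\epsilon,\Gamma,\mathcal H_\rho)\ \le\ n^{K}e^{K\min(n\rho^2,\,n^{1/3})} .$$

*Remark 1.* In Theorem 3, the capacity term is polynomial exactly when $\rho^2=O((\log n)/n)$. Any fixed neighbourhood of the uniform law already has the worst-case order $n^{1/3}$.

*Remark 2.* Randomized outputs matter. A rule returning a set must choose a label at an atom of mass $p$. Testing between the mean labels $\pm t$, with $t\downarrow\epsilon/p$, limits its exponent over $\mathcal P_p$ to $I_p(\epsilon/2)$ by [5].

*Remark 3.* The lower bounds concern excess risk at a fixed accuracy. They make no claim about uniform deviations, or about the regime where $\epsilon\to0$ with $n$.

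## 4 Comparison with polynomial VC bounds

Write $x\preceq x'$ when every member of $\Gamma$ containing $x$ also contains $x'$. The *width* of $\Gamma$ is the supremum of the cardinalities of sets of pairwise incomparable points of $B$.

**Proposition 1.** *Assume (A).*

*(a) If $\Gamma$ has finite width $w$, then $\Omega_n(\Gamma)\le2w(1+\log n)$. Otherwise $\Omega_n(\Gamma)\ge\kappa n^{1/3}$, with an absolute constant $\kappa>0$.*

*(b) In all cases, $\Omega_n(\Gamma)\le K(V)\,n^{V/(2V+1)}$.*

*(c) For half-spaces of $\mathbb R^d$, including $\emptyset$ and $\mathbb R^d$, and for their traces on a cube, $\Omega_n\asymp n^{d/(2d+1)}$. For intervals, $\Omega_n\asymp n^{1/3}$.*

Under the assumptions of Theorem 2, the optimal exponent is therefore $I_p(\epsilon)$. It is compatible with a polynomial capacity term **if and only if $\Gamma$ has finite width**.

**Table 1.** Order of $\log F+nI_1(\epsilon)$ for fixed small $\epsilon$, up to an additive $O(\log n)$. Each class includes $\emptyset$ and $B$.

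| Class | Input distributions | Order |
|---|---|---|
| Half-lines $(-\infty,t]$ | all | $0$ |
| Intervals | uniform | $0$ |
| Intervals | $\mathcal H_\rho$ | $\min(n\rho^2,n^{1/3})$ |
| Intervals | all | $n^{1/3}$ |
| Half-spaces of $\mathbb R^d$ | all | $n^{d/(2d+1)}$ |

The usual complexity measures miss this distinction. Half-lines of one orientation and half-lines of both orientations each have a linear growth function and bounded discrepancy. Their capacity terms are respectively polynomial and $\exp(\Theta(n^{1/3}))$.

Among classes of VC dimension $V\ge2$ satisfying (A), the worst power of $n$ in $\Omega_n$ lies between $\frac{V-1}{2V-1}$ and $\frac V{2V+1}$. We do not know its exact value.

## 5 PAC-learning application of the results

Let $N(\epsilon,\delta)$ be the least $n$ for which $F(n,\epsilon,\Gamma,\mathcal P_1)\le\delta$.

**Corollary 1.** *Let $\Gamma$ be the class of half-spaces of $\mathbb R^d$, as above, and fix $0<\epsilon\le\epsilon_0$. As $\delta\to0$,*

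$$N(\epsilon,\delta)-\frac{\log(1/\delta)}{I_1(\epsilon)}\ \asymp\ \big(\log(1/\delta)\big)^{d/(2d+1)} .$$

*Fix also $K_0\ge1$ and $\tau\ge0$. Let $M(\beta)$ be the least integer such that $F\le K_0n^\tau e^{-n(1-\beta)I_1(\epsilon)}$ for all $n\ge M(\beta)$. Then $M(\beta)\asymp\beta^{-(2d+1)/(d+1)}$ as $\beta\downarrow0$, and no such integer exists for $\beta=0$.*

*Proof.* Put $\gamma=d/(2d+1)$ and $I=I_1(\epsilon)$. For large $n$, Theorem 2 and Proposition 1 give

$$\kappa n^\gamma\le\log F+nI\le Kn^\gamma .$$

Let $t=\log(1/\delta)$ be large and $n=\lfloor t/I+xt^\gamma\rfloor$. Then $F>\delta$ if the constant $x>0$ is small, and $F\le\delta$ if it is large. Since $F$ is nonincreasing in $n$, the first assertion follows.

The inequality defining $M(\beta)$ holds for large $n$ when $\beta nI\ge Kn^\gamma$. It fails for large $n$ when $\beta nI\le\kappa n^\gamma/2$. This gives the second assertion. □

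## 6 Proofs

Throughout, $r=2\epsilon/p=\tanh b$ and $I=I_p(\epsilon)$, so that

$$e^{-I}=1-p+p\sqrt{1-r^2}=1+p(\cosh b-1)-2\epsilon\sinh b . \tag{1}$$

We choose $\epsilon_0$ so that $b$ is below a sufficiently small absolute constant. The constants $\kappa,K$ may change from line to line. The standard tools (T1)–(T4) are stated in the appendix.

### 6.1 The upper bound in Theorem 2

The rule is built by answering each mixture of models with a single prediction, an idea familiar from Vovk [21]. Its analysis bounds a Shtarkov-type integral by a change of measure and concentration, as in [14], [6]. The constants in $O(\cdot)$ are absolute in this subsection.

**Step 1: the rule.** Put $b'=b/\cosh b$ and

$$e_{g,c}(x,y)=e^{-byc(x)}+b'yg(x)>0 .$$

Let $\pi$ be a finitely supported law on the functions $c$, with mean $g$. The $\pi$-average of $\log e_{g,c}(x,y)$ is zero for $x\notin B$. For $x\in B$ it equals $\Psi(yg(x))$, where

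$$\Psi(t)=\frac{1+t}2\log(e^{-b}+b't)+\frac{1-t}2\log(e^{b}+b't).$$

We have $\Psi(0)=0$ and $\Psi'(0)=-b+b'\cosh b=0$. Moreover $\Psi''=b^2+O(b^3)$ on $[-1,1]$. Hence $\Psi(t)\ge b^2t^2/4$.

Given the sample $Z_i=(X_i,Y_i)$, consider

$$J(g,c)=\sum_{i=1}^n\Big(\log e_{g,c}(Z_i)-\frac{b^2}4g(X_i)^2\Big).$$

This is continuous and concave in the trace of $g$ on the sample, which ranges over a polytope. For every $\pi$, we have found a $g$ making the $\pi$-average of $J(g,c)$ nonnegative. By the minimax theorem, some $g\in G$ has $\min_cJ(g,c)\ge0$.

Enumerate the set $G_0$ of rational convex combinations, and let $\hat g$ be its first element with $\min_cJ(\hat g,c)\ge-1$. The rule returns $\hat\phi$ defined by

$$2\hat\phi-\mathbf 1_B=\frac{b'}{\sinh b}\,\hat g\ \in G .$$

**Step 2: extracting the exponent.** Fix a law $P$ of $(X,Y)$ with $\mu(B)\le p$, and a set $C\in\Gamma$ with $L(\mathbf 1_C)\le L^*+1/n$. Write $e_g=e_{g,c}$. Direct expansion gives

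$$\int e_{\hat g}\,dP=1+\mu(B)(\cosh b-1)-2\sinh b\,\big(L(\hat\phi)-L(\mathbf 1_C)\big).$$

If the rule fails, (1) bounds this by $e^{-I}(1+1/n)$. Markov's inequality thus bounds the failure probability by $e^{2-nI}W$, where

$$W=\mathbf E_P\sup_{g\in G_0}\exp\big(J(g,c)-n\log\mathbf E_Pe_g\big).$$

Define $dQ=e_0\,dP/\mathbf E_Pe_0$, $u_g=\log(e_g/e_0)$ and $\psi_g=u_g-b^2g^2/4$. Then

$$W=\mathbf E_Q\sup_{g\in G_0}\exp\Big(\sum_i\psi_g(Z_i)-n\log\mathbf E_Qe^{u_g}\Big).$$

**Step 3: bounding $W$.** All moments are now taken under $Q$. Both $u_g$ and $\psi_g$ are $2b$-Lipschitz functions of $g(x)$ which vanish at $0$.

Put $v_g=\operatorname{Var}\psi_g$ and $\|g\|^2=\mathbf Eg^2$. We have $v_g\le4b^2\|g\|^2$ and $v_g=\operatorname{Var}u_g+O(b^3\|g\|^2)$. Taylor's formula gives

$$\log\mathbf Ee^{u_g}=\mathbf Eu_g+\tfrac12\operatorname{Var}u_g+O(b^3\|g\|^2).$$

For small $b$, it follows that

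$$\mathbf E\psi_g-\log\mathbf Ee^{u_g}\le-\tfrac12e^{4b}v_g-\tfrac15b^2\|g\|^2 . \tag{2}$$

Split $G_0$ into at most $(n+1)^2$ groups according to $(\lfloor nv_g\rfloor,\lfloor n\|g\|^2\rfloor)$. For one group $H$, let $v$ and $\delta$ be the suprema of $v_g$ and $\|g\|$, and set

$$U=\sup_{g\in H}\sum_i\big(\psi_g(Z_i)-\mathbf E\psi_g\big),\qquad \mathcal R=\mathbf E\sup_{g\in H}\sum_i\sigma_ig(X_i).$$

By (T2), $\log\mathbf Ee^U\le2\mathbf EU+\frac12e^{4b}nv$. By (T1), $\mathbf EU\le4b\mathcal R$. The variance term cancels against (2), so the contribution of $H$ to $W$ is at most

$$\exp\big(1+8b\mathcal R-\tfrac15b^2n\delta^2\big). \tag{3}$$

For $0<t\le1/8$, the inclusion $tH\subset G$ and (T1) give

$$t\mathcal R\le\Omega_n+t^2\,\mathbf E\sup_{g\in H}\sum_ig(X_i)^2\le\Omega_n+t^2(n\delta^2+4\mathcal R).$$

Hence $\mathcal R\le2\Omega_n/t+2tn\delta^2$. With $t=b/80$, (3) is at most $\exp(1+1280\,\Omega_n)$. Summing over the groups proves the upper bound. □

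### 6.2 The lower bound in Theorem 2

We look at samples whose labels resemble fair coin tosses. A rule that ignores their fluctuations is beaten by a set correlated with them. A rule that follows them has a risk sensitive to the input distribution, which the sample does not fully determine. The following lemma quantifies this second effect.

**Lemma 1.** *Let $w$ have the Dirichlet law with parameters $\alpha_1,\dots,\alpha_D\ge1$, of sum $A$. For $h\in[-1,1]^D$, put $\bar h=\sum\alpha_jh_j/A$ and $v=\sum\alpha_j(h_j-\bar h)^2/A$. If $0\le\lambda\le\sqrt{Av}/4$, then*

$$\Pr\big\{\langle w,h\rangle\le\bar h-(\lambda-2)\sqrt{v/A}\big\}\ge\tfrac14e^{-6\lambda^2}.$$

*Proof.* We may assume $v>0$. Put $\tau=\lambda/\sqrt{Av}$ and $\alpha_j'=\alpha_j(1-\tau(h_j-\bar h))$. These parameters lie in $[\alpha_j/2,3\alpha_j/2]$ and have sum $A$.

Under the new Dirichlet law, $\langle w,h\rangle$ has mean $\bar h-\lambda\sqrt{v/A}$ and variance at most $2v/A$. By Chebyshev's inequality, the event $E$ of the lemma has probability at least $\frac12$ under that law.

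Let $\chi$ be the logarithm of Euler's gamma function. The relative entropy of the new law with respect to the original one is

$$\sum_j\big(\chi(\alpha_j)-\chi(\alpha_j')-(\alpha_j-\alpha'_j)\chi'(\alpha_j')\big).$$

It is at most $3\lambda^2$, since $\chi''(x)\le1/x+1/x^2\le6/\alpha_j$ for $x\ge\alpha_j/2$. By data processing, it is at least $\frac12\log(1/\Pr E)-\log2$. □

One proposition will supply both of our lower bounds. Take $D\le n$, probability measures $\nu_1,\dots,\nu_D$ on $B$ and, if $p<1$, a probability measure $\nu_0$ outside $B$. For $w$ in the simplex, put

$$\mu_w=(1-p)\nu_0+p\sum_{j=1}^Dw_j\nu_j .$$

Consider the members of $\Gamma$ whose function $c$ is almost surely constant under each $\nu_j$, $j\ge1$. Let $\mathcal C\subset\{-1,1\}^D$ be the set of resulting vectors. It contains $\pm(1,\dots,1)$, and $|\mathcal C|\le(n+1)^V$ by Sauer's lemma. Write $D_+=\max(D,n^{1/3})$.

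**Proposition 2.** *Let $\Pi$ be the Dirichlet law with all parameters equal to $a\ge1$. Assume $\Pi\{w:\mu_w\notin\mathcal P\}\le e^{-2D_+}$, and set*

$$\omega=\mathbf E\max_{g\in\operatorname{conv}\mathcal C}\Big(\sqrt{n/D}\,\langle\sigma,g\rangle-(n/D+a)\,|g|^2\Big).$$

*Then $F(n,\epsilon,\Gamma,\mathcal P)\ge n^{-K}e^{\kappa\omega-nI}$ for $n\ge n_0$, where $\kappa,K,n_0$ depend only on $p,\epsilon,V$.*

*Proof.* Fix a rule. All constants below depend only on $p,\epsilon,V$, and $n$ is large.

**Step 1: the distributions.** For $c\in\mathcal C$ and $0<t<1$, define $P_{c,t,w}$ as follows. Draw an index $j\in\{0,\dots,D\}$ with probabilities $1-p,pw_1,\dots,pw_D$, and then $X$ from $\nu_j$. If $j=0$, set $Y=-1$. Otherwise draw $Y$ independently of $X$, with mean $tc_j$.

Put $f_j=\int(2\hat\phi-1)\,d\nu_j\in[-1,1]$. The excess risk is at least $\frac{pt}2(1-\sum_jw_jc_jf_j)$. Thus the rule fails whenever

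$$t\Big(1-\sum_jw_jc_jf_j\Big)>r . \tag{4}$$

Include the indices and the random seed in the data. Let $N_j$ be the number of observations with index $j\ge1$, let $S_j$ be the sum of their labels, and let $N=\sum_{j\ge1}N_j$.

In the *reference experiment*, $w$ has law $\Pi$, $t=0$, and $p$ is replaced by $s=p\sqrt{1-r^2}\,e^{I}$. By (1), $1-s=(1-p)e^I$. Given $w$, the likelihood ratio $\mathcal L_{c,t}$ of the data under $P_{c,t,w}$ to the data in this experiment satisfies

$$\log\mathcal L_{c,t}=-nI+\frac N2\log\frac{1-t^2}{1-r^2}+\operatorname{artanh}(t)\,\langle S,c\rangle . \tag{5}$$

It does not involve $w$. The posterior law $\hat\Pi$ of $w$ is Dirichlet, with parameters $\alpha_j=a+N_j$. Write $A=\sum\alpha_j$ and $\bar w_j=\alpha_j/A$.

Average over $w$, over $c\in\mathcal C$, and over the multiples $t$ of $1/n$ in $(0,1)$. The worst failure probability of the rule is then at least

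$$(n+1)^{-V-1}\ \mathbf E\max_{c,t}\Big[\mathcal L_{c,t}\ \hat\Pi\{w:\ \mu_w\in\mathcal P\text{ and (4) holds}\}\Big]. \tag{6}$$

From now on, probabilities refer to the reference experiment.

**Step 2: a set of samples.** Define

$$T=\max_{g\in\operatorname{conv}\mathcal C}\sum_j(S_jg_j-\alpha_jg_j^2),\qquad\text{so that } 0\le T\le n .$$

We have $\mathbf E\alpha_j\le a+n/D$ and $\mathbf ES_j^2=ns/D$. Since $\mathbf Ew_j^2\le2/D^2$, we also have $\mathbf ES_j^4\le3\mathbf EN_j^2\le9(n/D)^2$. Hölder's inequality gives $\mathbf E|S_j|=\zeta\sqrt{n/D}$ for some $\zeta\in[s^{3/2}/3,1]$, the same for all $j$.

We can write $S_j=\sigma_j|S_j|$, with uniform signs independent of all the $|S_j|$ and $N_j$. Apply Jensen's inequality given $\sigma$, and then replace $g$ by $\zeta g$. This yields $\mathbf ET\ge\zeta^2\omega$. As $0\le T\le n$, the event $T\ge\zeta^2\omega-1$ has probability at least $1/n$.

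Put $\ell=\sqrt{2(V+3)(\log n)/n}$. By the inequalities of Hoeffding and Markov, the conditions

$$|N-ns|\le n\ell,\qquad\max_{c\in\mathcal C}|\langle S,c\rangle|\le n\ell,\qquad\hat\Pi\{\mu_w\notin\mathcal P\}\le e^{-D_+} \tag{7}$$

hold with probability $1-O(n^{-3})$. They imply $T\le n\ell$ and $A\ge ns/2$.

Coordinatewise maximization shows that $\omega\le D/4$. It therefore suffices to prove that, under (7), the maximum in (6) is at least

$$\exp\big(-nI+\kappa\min(T,D_+)-O(\log n)\big). \tag{8}$$

**Step 3: choosing $c$ and $t$.** Set

$$\eta=\frac{sr^2}{1-r^2},\qquad\theta=\min\Big(\frac s8,\frac\eta{24}\Big),\qquad m=\min(D_+,n\ell).$$

Choose $c\in\mathcal C$ maximizing $b\langle S,c\rangle-\eta n\sum_j\bar w_jc_jf_j$, and call the maximum $M$. Since $\mathcal C$ contains two opposite vectors, $M\ge0$.

Use the notation of Lemma 1 with $h_j=c_jf_j$. From $M\ge0$ and (7) we get $\bar h\le b\ell/\eta$. Put

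$$z=n\sqrt{v/A},\qquad\lambda=\theta\min(z,\sqrt m),\qquad x_1=\bar h-\frac{(\lambda-2)z}n,\qquad x=\max\Big(x_1,-\frac{(b+2)\ell}\eta\Big).$$

Then $\lambda\le sz/8\le\sqrt{Av}/4$ and $6\lambda^2\le m/10$. Lemma 1 and (7) give

$$\hat\Pi\{\mu_w\in\mathcal P,\ \langle w,h\rangle\le x\}\ge\tfrac14e^{-6\lambda^2}-e^{-D_+}\ge\tfrac18e^{-6\lambda^2}.$$

Since $m\ge n^{1/3}$, either $\lambda\ge4$ or $z<4/\theta$. In both cases,

$$x_1\le\bar h+O(1/n),\qquad \eta z(\lambda-2)-6\lambda^2\ge\frac{\eta\theta}4\min(z^2,m)-O(1). \tag{9}$$

Indeed, if $\lambda\ge4$, then $x_1\le\bar h$ and $\eta z(\lambda-2)-6\lambda^2\ge(\eta/2-6\theta)z\lambda\ge\eta z\lambda/4$. Otherwise $z$ and $\lambda$ are bounded. In particular, $|x|=O(\ell)$.

Let $t$ be the least multiple of $1/n$ strictly above $r/(1-x)$. Then $\langle w,h\rangle\le x$ implies (4). Moreover $t-r=rx+O((\log n)/n)$, so (5) and (7) give

$$\log\mathcal L_{c,t}=-nI+b\langle S,c\rangle-\eta nx+O(\log n).$$

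To obtain (8), it remains to bound from below

$$\Delta=b\langle S,c\rangle-\eta nx-6\lambda^2 .$$

**Step 4: duality.** If $x\ne x_1$, then $\Delta\ge-bn\ell+(b+2)n\ell-n\ell\ge T$, and we are done.

Suppose $x=x_1$. The first part of (9) and the bound $\bar h\le b\ell/\eta$ show that $|\bar h|=O(\ell)$. Therefore

$$z^2=\frac{n^2}A\Big(\sum_j\bar w_jf_j^2-\bar h^2\Big)\ge\frac{n^2}A\sum_j\bar w_jf_j^2-O(\log n).$$

For every $g\in\operatorname{conv}\mathcal C$, the definition of $M$ and completion of the square give

$$M+\frac{n^2}A\sum_j\bar w_jf_j^2\ \ge\ b\langle S,g\rangle+\sum_j\bar w_j\Big(\frac{n^2}Af_j^2-\eta ng_jf_j\Big)\ \ge\ b\langle S,g\rangle-\frac{\eta^2}4\sum_j\alpha_jg_j^2 .$$

As $\eta^2/4\le b$, this proves $M+z^2\ge bT-O(\log n)$.

Finally, $\Delta=M+\eta z(\lambda-2)-6\lambda^2$. Using (9), $M\ge0$ and $T\le n\ell$, we obtain

$$\Delta\ge\frac{\eta\theta}4\min(M+z^2,m)-O(1)\ge\kappa\min(T,D_+)-O(\log n).$$

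This proves (8). □

To finish the proof of Theorem 2, take any $x_1,\dots,x_D\in B$ with $D\le n$. Apply Proposition 2 with $\nu_j=\delta_{x_j}$ and $a=1$. Every $\mu_w$ belongs to $\mathcal P_p$. Replacing $g$ by $\frac12\sqrt{D/n}\,g$ shows that

$$\omega\ge\tfrac12\,\mathbf E\max_{g\in\operatorname{conv}\mathcal C}\big(\langle\sigma,g\rangle-|g|^2\big).$$

Taking the supremum over $D$ and the points gives the lower bound. □

*Remark 4.* If the $\nu_j$, $j\ge1$, are atomless and mutually singular, Proposition 2 also holds for noiseless labels, the setting of [20]. Fix $c,t,w$, split each $\nu_j$ into $k$ pieces of equal mass, and label the pieces once and for all, independently with mean $tc_j$. With probability $1-O(n^2/k)$, no piece is sampled twice, and the sample can be coupled with a noisy one. Given such a sample and the output, the risk difference between $\hat\phi$ and the model $c$ has variance $O(1/k)$, and its mean is within $O(n/k)$ of its noisy value. Since (4) is strict, Fatou's lemma transfers the bound as $k\to\infty$. This covers Theorem 3. It also covers half-spaces, after the Dirac masses are spread over small disjoint balls.

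### 6.3 Proof of Proposition 1

**Finite width.** By Dilworth's theorem, any $k\le n$ points split into at most $w$ chains. Every $g\in G$ is nondecreasing on each chain.

On a chain of length $m$, the maximum of $\sum(\sigma_ig_i-g_i^2)$ over all nondecreasing vectors is $|\hat\sigma|^2/4$, where $\hat\sigma$ is the isotonic regression of $\sigma$. Writing $\bar\sigma_{j,l}$ for the average of $\sigma_j,\dots,\sigma_l$, we have $\hat\sigma_i=\max_{j\le i}\min_{l\ge i}\bar\sigma_{j,l}$ (see [15]). Hence

$$\min_{l\ge i}\bar\sigma_{1,l}\le\hat\sigma_i\le\max_{j\le i}\bar\sigma_{j,m}.$$

Doob's inequality for reversed martingales gives $\mathbf E\hat\sigma_i^2\le4/i+4/(m-i+1)$. Summing over points and chains gives $\Omega_n\le2w(1+\log n)$.

**A criterion for lower bounds.** Suppose the trace of $G$ on $D\le n$ points contains the cube $[-t_0,t_0]^D$. Repeat each point $k=\lfloor n/D\rfloor$ times. At each point, let $g=\pm t$ have the sign of the sum of the corresponding $\sigma_i$. This gives $\Omega_n\ge D(t\sqrt{k/3}-kt^2)$ for $0\le t\le t_0$, and hence

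$$\Omega_n\ge\tfrac14D\min\big(t_0\sqrt k,\tfrac14\big). \tag{10}$$

**Infinite width.** We use a Ramsey argument of the kind familiar from unavoidable traces [2]. Take a long sequence of pairwise incomparable points. For $i\neq j$, choose $C_{ij}\in\Gamma$ containing $x_i$ but not $x_j$. By Ramsey's theorem for triples, we may pass to a subsequence $x_0,\dots,x_{D+1}$ on which membership of $x_l$ in $C_{ij}$ depends only on the relative order of $i,j,l$.

Consider traces on $x_1,\dots,x_D$, and first the sets $C_{ij}$ with $i<j$.

- If they omit the points between $i$ and $j$, the sets $C_{i,D+1}$ give all singletons or all initial segments.
- Otherwise, the sets $C_{0,j}$, together with $B$, give all complements of singletons or all initial segments.

The sets with $i>j$ give the same alternatives, with final segments. So the trace of $\Gamma$ contains all singletons, or all their complements, or all initial and final segments.

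In each case the trace of $G$ contains $[-t,t]^D$ for $t=1/(3D)$. For singletons, write

$$\frac{\mathbf 1+t\sigma}2=\frac{1-t}2\,\mathbf 1+t\sum_{j:\sigma_j=1}\mathbf 1_{\{j\}},$$

and give the remaining weight to $\emptyset$. Complements are handled by symmetry. For segments, substitute $\mathbf 1_{\{j\}}=\mathbf 1_{\le j}+\mathbf 1_{\ge j}-\mathbf 1$. The weights remain nonnegative, with sum at most $1$.

Applying (10) with $D=\lfloor n^{1/3}\rfloor$ completes (a), and gives the lower bound for intervals.

**Lower bound for half-spaces.** We need an inequality of Alexander [1], and include a proof for the grid. Let $x_1,\dots,x_D$ enumerate $\{1,\dots,R\}^d$, and let $x_0=0$. Given $v\in\mathbb R^D$, put $v_0=-\sum_{j\ge1}v_j$.

Draw a half-space with a uniform unit normal and an offset uniform in $[-R\sqrt d,R\sqrt d]$. It separates $x_i$ from $x_j$ with probability $\kappa_d|x_i-x_j|/R$, where $\kappa_d>0$. Since the $v_j$ sum to zero,

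$$\mathbf E\Big(\sum_{j\ge0}v_jc(x_j)\Big)^2=-\frac{2\kappa_d}R\sum_{i,j}v_iv_j|x_i-x_j|=\frac{\kappa_d}{R\sqrt\pi}\int_0^\infty\sum_{i,j}v_iv_je^{-t|x_i-x_j|^2}\,\frac{dt}{t^{3/2}} .$$

The quadratic form in the integral is nonnegative. For $t$ above a constant depending on $d$, diagonal dominance makes it at least $|v|^2/2$. Thus the expectation is at least $\kappa|v|^2/R$.

Consequently, either $|\sum_{j\ge1}v_j|$ or some $|\sum_{j\ge1}v_jc(x_j)|$ is at least $\kappa|v|/\sqrt R$. The trace of $G$ on the grid is symmetric and contains the constant vector $\mathbf 1$. Its support function is therefore at least $\kappa|v|/\sqrt R$, so it contains the Euclidean ball of radius $\kappa/\sqrt R$.

Apply (10) with $t_0=\kappa R^{-(d+1)/2}$ and $R=\lfloor n^{1/(2d+1)}\rfloor$. This gives $\Omega_n\ge\kappa n^{d/(2d+1)}$. The grid can be rescaled to fit in any cube.

**Upper bounds in (b) and (c).** Suppose $\Gamma$ has $O(m^q)$ traces on $m$ points. We can take $q=V$ in general and $q=d$ for half-spaces. Fix $k\le n$ points, with empirical $L^2$ norm $\|\cdot\|$, and put

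$$U_\delta=\sup\Big\{\sum_i\sigma_ig(x_i):\ g\in G,\ \|g\|\le\delta\Big\}.$$

By (T3) and (T4), $(\mathbf EU_\delta^2)^{1/2}\le K\sqrt k\,\delta^{1/(q+1)}$. Since $G$ is star-shaped about $0$, every $g\in G$ satisfies

$$\sum_i\sigma_ig(x_i)-k\|g\|^2\le U_\delta\max\Big(1,\frac{\|g\|}\delta\Big)-k\|g\|^2\le U_\delta+\frac{U_\delta^2}{4k\delta^2}.$$

Choosing $k\delta^2=k^{q/(2q+1)}$ gives $\Omega_n\le Kn^{q/(2q+1)}$.

The function $c$ of an interval is the sum of those of two half-lines and of $\emptyset$. So the entropy bound (T3) holds for intervals with $q=1$, and the same argument applies. □

### 6.4 Proof of Theorem 3

Here $p=1$ and $I=\log\cosh b$.

**Lower bound.** For $\rho=0$, apply Proposition 2 with $D=1$ and $\nu_1$ uniform. For $\rho>0$, take $D=\lceil n^{1/3}\rceil$ equal cells, with their uniform laws $\nu_j$, and $a=32/\rho^2$.

To check the hypothesis of Proposition 2, write $w_j=\xi_j/\sum_i\xi_i$, with independent Gamma variables $\xi_j$ of shape $a$. Chernoff's bound and the inequality $u-1-\log u\ge(\sqrt u-1)^2$ give

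$$\Pr\{(\sqrt{\xi_j}-\sqrt a)^2\ge x\}\le2e^{-x},\qquad\text{hence}\qquad\mathbf Ee^{(\sqrt{\xi_j}-\sqrt a)^2/2}\le3 .$$

Thus $\sum_j(\sqrt{\xi_j}-\sqrt a)^2\le8D$ except with probability $3^De^{-4D}\le e^{-2D}$. Normalizing a vector at most doubles its distance to a given unit vector. On this event, therefore, $\sum_j(\sqrt{w_j}-D^{-1/2})^2\le32/a$, which means that $\mu_w\in\mathcal H_\rho$.

Each cell is an interval, so $\operatorname{conv}\mathcal C$ contains $t\sigma$ for $0\le t\le1/(3D)$, as in Sect. 6.3. Hence

$$\omega\ge\max_{0\le t\le1/(3D)}\big(t\sqrt{nD}-t^2(n+aD)\big)\ge\min\Big(\frac16\sqrt{\frac nD},\ \frac{nD}{4(n+aD)}\Big)\ge\kappa\min(n^{1/3},n\rho^2).$$

**Upper bound.** The bound with $n^{1/3}$ follows from Theorem 2 and Proposition 1. For the bound with $n\rho^2$, we use a histogram rule. Put

$$D=\Big\lfloor\frac{n(\cosh b-1)}{2\log n}\Big\rfloor,\qquad n'=n\cosh b,\qquad k=\frac{n'}D=O(\log n),\qquad\alpha=\frac br\in[1,\tfrac65].$$

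Split $[0,1]$ into $D$ equal cells, and let $S_j$ be the sum of the labels in cell $j$. On that cell, return $\hat\phi=(1+f_j)/2$, where $f_j$ is $\alpha S_j/(k\sinh b)$ truncated to $[-1,1]$.

Let cell $j$ have mass $m_j/D$ and mean label $\theta_j$, and put $h_j=(\sqrt{m_j}-1)^2$. Data processing gives $\sum h_j\le D\rho^2$. An interval cuts at most two cells. Since $m_j\le2+2h_j$, their total mass is at most $4/D+2\rho^2$. Failure therefore implies

$$\sum_jU_j>n'\sinh b\,\big(r-4/D-2\rho^2\big),\qquad\text{where } U_j=km_j\sinh b\,\big(|\theta_j|-\theta_jf_j\big). \tag{11}$$

Give the sample a Poisson size with mean $n'$, so that the $U_j$ become independent. We claim that

$$\mathbf Ee^{U_j}\le(1+1/n)\exp\big(km_j(\cosh b-1)+Kkh_j\big). \tag{12}$$

If $|m_j-1|>1/4$, this follows from $U_j\le2km_j\sinh b\le Kkh_j$.

Otherwise write $m=m_j$, and assume by symmetry that $\theta=\theta_j\ge0$. Since $f_j\ge\min(1,\alpha S_j/(k\sinh b))$,

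$$\mathbf Ee^{U_j}\le1+\mathbf Ee^{km\theta\sinh b-m\alpha\theta S_j}=1+e^{km(\Phi(\theta,m)-1)},$$

where

$$\Phi(\theta,m)=\theta\sinh b+\cosh(m\alpha\theta)-\theta\sinh(m\alpha\theta).$$

At $(r,1)$, $\Phi$ equals $\cosh b$ and both its first derivatives vanish. On the range considered, $\partial_\theta^2\Phi\le-m\alpha(2-m\alpha)\le-3/4$. Consequently,

$$\Phi(\theta,m)\le\Phi(r,m)+\tfrac23\big(\partial_\theta\Phi(r,m)\big)^2\le\cosh b+K(m-1)^2 .$$

As $(m-1)^2\le Kh_j$ and $km(\cosh b-1)\ge\log n$, this proves (12).

Now use $\sum m_j=D$, $D\le n$ and $\cosh b-r\sinh b=1/\cosh b$. By Markov's inequality, (11) has probability at most $\exp(n-n'+Kn\rho^2+K\log n)$ in the Poisson model. The sample size equals $n$ with probability at least $e^{n-n'}(\cosh b)^n/(e\sqrt n)$. Conditioning on this event bounds the failure probability by $n^Ke^{Kn\rho^2-nI}$. □

## 7 Appendix - Tools from empirical processes

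In (T1) and (T2), the $Z_i=(X_i,Y_i)$ are i.i.d. and the classes are countable.

**(T1) Symmetrization and contraction** (see [3]). Let $H$ be a class of $[-1,1]$-valued functions. If $\Phi_z(t)$ is bounded, measurable and $\lambda$-Lipschitz in $t\in[-1,1]$, with $\Phi_z(0)=0$, then

$$\mathbf E\sup_{g\in H}\sum_i\big(\Phi_{Z_i}(g(X_i))-\mathbf E\Phi_{Z_i}(g(X_i))\big)\le2\lambda\,\mathbf E\sup_{g\in H}\sum_i\sigma_ig(X_i).$$

**(T2) Bousquet's inequality** [4]. Let $U=\sup_\psi\sum_{i\le n}\psi(Z_i)$, where each $\psi$ is centered, satisfies $|\psi|\le u$ and has variance at most $v$. Then

$$\log\mathbf Ee^{U-\mathbf EU}\le(nv+2u\,\mathbf EU)\,\frac{e^u-1-u}{u^2}\le\tfrac12e^u(nv+2u\,\mathbf EU).$$

**(T3) Entropy of the convex hull.** Suppose $\Gamma$ has at most $K_0m^q$ traces on any $m\ge1$ points, with $q\ge1$. By Haussler's packing lemma ([8], and [13, Sect. 5.3] for this form), its covering numbers at radius $u$ in any empirical $L^2$ norm are at most $Ku^{-2q}$. By [17, Theorem 2.6.9], those of $G$ satisfy $\log\mathcal N(u,G)\le Ku^{-2q/(q+1)}$. Here $0<u\le1$, and $K$ depends only on $K_0$ and $q$.

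**(T4) Dudley's inequality** (see [17, Sect. 2.2]). Let $H$ contain $0$ and lie in the ball of radius $\delta$ for the empirical $L^2$ norm of $k$ points. With an absolute constant $K$,

$$\Big(\mathbf E\sup_{g\in H}\Big|\sum_{i\le k}\sigma_ig(x_i)\Big|^2\Big)^{1/2}\le K\sqrt k\int_0^\delta\sqrt{\log(2\mathcal N(u,H))}\,du .$$
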